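# The Price of Nonlinearity in Geometric Graph Neural Networks: Sharp Rates and Discriminability Trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a graph neural network (GNN) on a geometric graph converges to the corresponding manifold neural network (MNN) when its filters may discriminate at all frequencies. The graph has $n$ random nodes on a $d$-dimensional manifold, kernel parameter $\epsilon$, and effective degree $m=n\epsilon^{d/2}$. With Lipschitz filters and a smooth input, a linear network has error at most $\epsilon+1/m$, up to logarithms. We prove that the worst-case error of ReLU networks of any fixed depth of at least two is instead $\epsilon^{3/8}+m^{-3/4}$. For single-feature modulus networks of logarithmic depth it is $\epsilon^{1/4}+m^{-1/2}$. Upper and lower bounds agree up to logarithms on every closed connected manifold of dimension at least two, for dense and sparse graphs alike. We also find the sharp exponents for a scale of filter classes running from Lipschitz to integral Lipschitz. On smooth inputs, therefore, the nonlinearity creates a trade-off between discriminability and convergence rate.

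## I. Introduction

Signals on surfaces and other curved domains are usually observed at finitely many points. A common way to process them is to connect nearby points and run a GNN on the resulting graph. As the sample grows, this GNN should approach an MNN, in which the Laplace-Beltrami (LB) operator replaces the graph Laplacian. The speed of convergence determines how large a graph must be for a network to transfer to finer samples.

Wang, Ruiz and Ribeiro [1] bound the error by a quantity of order $\sqrt\epsilon$, which is $n^{-1/(2d+8)}$ at their choice of $\epsilon$. Their filters are Lipschitz and also obey a frequency difference threshold (FDT) condition, which makes the response nearly constant at high frequencies. They interpret this as a trade-off between approximation and discriminability. They hypothesize that nonlinearities ease it by moving energy to low frequencies.

Nonlinearities also move energy in the other direction. A ReLU turns a smooth signal into one with a kink, and the next layer must filter the resulting high frequencies. This raises two questions: how far can the FDT condition be relaxed, and what does the nonlinearity then cost?

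**Contributions.** We consider responses with $|h'(\lambda)|\lesssim(1+\lambda)^{-\beta}$, where $0\le\beta\le1$. Such filters can separate frequencies near $\lambda$ that are about $\lambda^\beta$ apart. For every $\beta$ we find the worst-case error up to logarithms. At the endpoints the rates are as follows.

| Network | Lipschitz ($\beta=0$) | Integral Lipschitz ($\beta=1$) |
|---|---|---|
| Linear or smooth activation, fixed depth (upper bound) | $\epsilon+m^{-1}$ | $\epsilon+m^{-1}$ |
| ReLU or modulus, fixed depth (sharp) | $\epsilon^{3/8}+m^{-3/4}$ | $\epsilon^{3/4}+m^{-1}$ |
| Modulus, one feature, logarithmic depth (sharp) | $\epsilon^{1/4}+m^{-1/2}$ | $\epsilon^{1/2}+m^{-1}$ |

Convergence thus needs no FDT, eigengap or bandlimit assumption. However, ReLU networks keep the rate $\sqrt\epsilon$ of [1], up to logarithms, exactly when $\beta\ge1/2$. With Lipschitz filters their best rate over $\epsilon$ is $n^{-3/(4d+4)}$. This lower bound holds for every smooth input that crosses zero transversally somewhere.

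**Related Works.** The closest results are upper bounds under spectral restrictions. Chew, Needell and Perlmutter [2] and Johnson et al. [3] assume bandlimited signals or filters, and the latter obtain linear dependence on depth. The bounds in [4], and the gap-free version adapted from this line of work in [5], impose low-pass or spectral continuity conditions. A ReLU does not preserve bandlimitedness. We know of no earlier sharp rate for ReLU networks with general Lipschitz filters on these graphs. Integral Lipschitz filters and the benefits of frequency mixing are studied in [6], [7].

For Laplacian eigenpairs, rates appear in [8], [9], minimax bounds in [10], and optimal homogenization estimates in [11]. Here the relevant frequency grows with $n$, so we need two-sided estimates that are uniform over whole frequency bands.

Several ideas are borrowed. The loss of order caused by rough data and oscillating multipliers is classical for finite differences [12]. Smoothness $3/2$ is the known limit for the map $g\mapsto|g|$ [13], [14]. Lemma 1 is a version of that fact, proved with the $p$-variation technique used in [15]. We also use operator Lipschitz estimates [16], Aubin-Nitsche duality [17], weak-norm residual estimates in the spirit of [10], and the folding construction of [18].

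**Organization.** Section II gives the definitions. Section III compares the two Laplacians. Section IV states the results for filters and networks, Section V discusses them, and Section VI concludes. Proofs are in the Appendix.

## II. Preliminary Definitions

### A. Manifold Signals

Let $\mathcal M\subset\mathbb R^{\mathsf N}$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$ and volume one. Its LB operator $\mathcal L$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and orthonormal eigenfunctions $\phi_j$. We write $\|\cdot\|$ for the $L^2$ norm and set $\|g\|_{H^s}=\|(1+\mathcal L)^{s/2}g\|$.

Let $V_\mu$ be the span of the $\phi_j$ with $1+\lambda_j\le\mu$. For dyadic $\mu\in\{1,2,4,\dots\}$, let $\Pi_\mu$ project onto the band $\mu\le1+\lambda_j<2\mu$. The spectral tail of $g$ is $T_\mu(g)=\|\sum_{\nu\ge\mu}\Pi_\nu g\|$. Sums over $\mu$ or $\nu$ are always dyadic.

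### B. Geometric Graphs

Let $x_1,\dots,x_n$ be independent uniform points of $\mathcal M$. The graph Laplacian is
$$[\mathbf Lu]_i=\frac1n\sum_jk(x_i,x_j)(u_i-u_j),\qquad k(x,y)=\epsilon^{-1-d/2}\kappa\big(|x-y|^2/\epsilon\big).\tag{1}$$
Dense graphs use $\kappa(t)=(4\pi)^{-d/2}e^{-t/4}$. Sparse graphs use $\kappa=2(d+2)\alpha_d^{-1}\mathbb 1_{[0,1]}$, where $\alpha_d$ is the volume of the unit ball. These are the kernels of [1], with the second doubled so that its limit is $\mathcal L$.

**Assumption 1.** We have $n\ge2$, $\epsilon\le c_0$ and $m:=n\epsilon^{d/2}\ge C_0\log n$, for a sufficiently small $c_0$ and a sufficiently large $C_0$.

In particular $1/\epsilon\le n$. Graph signals carry the inner product $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$. Random graph signals form a Hilbert space $\mathcal K$ with norm $\|u\|_{\mathcal K}=(\mathbb E\|u\|_n^2)^{1/2}$. The sampling operator $\mathbf Pg=(g(x_i))_i$ is an isometry from $L^2(\mathcal M)$ into $\mathcal K$. The matrix $\mathbf L$ acts on $\mathcal K$ as a bounded, nonnegative, self-adjoint operator.

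### C. Filters and Neural Networks

**Definition 1** (Filter classes). Fix $A>0$. For $\beta\in[0,1]$, the class $\mathcal H_\beta$ consists of the Lipschitz functions $h:[0,\infty)\to[-1,1]$ with $|h'(\lambda)|\le A(1+\lambda)^{-\beta}$ almost everywhere.

**Assumption 2.** The nonlinearity $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.

An MNN with $L$ layers starts from an input $f_0^1=f$ and computes
$$z_l^p=\sum_qh_l^{pq}(\mathcal L)f_{l-1}^q,\qquad f_l^p=\sigma(z_l^p).\tag{2}$$
It has one input feature, one output feature, and $F$ features in each hidden layer. We read the output at the last filter bank, $\Phi(\mathbf H,\mathcal L,f)=z_L^1$. Remark 1 treats a final nonlinearity. The GNN is obtained by replacing $(\mathcal L,f)$ with $(\mathbf L,\mathbf Pf)$. We study
$$\mathrm{Err}(n,\epsilon)=\sup_{\mathbf H}\big\|\Phi(\mathbf H,\mathbf L,\mathbf Pf)-\mathbf P\Phi(\mathbf H,\mathcal L,f)\big\|_{\mathcal K},\tag{3}$$
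where the supremum is over deterministic choices of filters in $\mathcal H_\beta$.

Constants may depend on $\mathcal M$, on $A$, and on the input once it is fixed. They never depend on $n$, $\epsilon$ or $\mu$.

## III. Geometric Graphs and Laplacian Convergence

To compare the Laplacians near frequency $\mu$ without using eigengaps, we compare their resolvents. Put
$$\mathbf S=\mu(\mathbf L+\mu)^{-1},\qquad\mathcal S=\mu(\mathcal L+\mu)^{-1},\qquad W=\mathbf S\mathbf P-\mathbf P\mathcal S,$$
$$\delta_\mu=\epsilon\mu+\frac1m,\qquad\delta'_\mu=\epsilon\mu+\frac{\log n}m.$$

**Proposition 1.** If $1\le\mu\le1/(4\epsilon)$ and $\psi\in V_{4\mu}$, then $\|W\psi\|_{\mathcal K}\le C\delta'_\mu\|\psi\|$.

*Proof.* See Appendix C.

The discrepancy also has a definite sign, because kernel smoothing and random sampling both lower the frequency of a signal.

**Proposition 2.** Let $C\le\mu\le c/\epsilon$. If $\psi$ is a combination of eigenfunctions with $\mu/2\le1+\lambda_j\le4\mu$, then $\langle\mathbf P\psi,W\psi\rangle_{\mathcal K}\ge c\,\delta_\mu\|\psi\|^2$.

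*Proof.* See Appendix D.

Informally, the graph displaces the band at $\mu$ by about $\mu\delta_\mu$.

## IV. Geometric GNN Convergence

### A. Geometric Graph Convolution Convergence

Define the filter error and its predicted size at frequency $\mu$ by
$$\Delta(h)=h(\mathbf L)\mathbf P-\mathbf Ph(\mathcal L),\qquad\omega(\mu)=\min\{1,\mu^{1-\beta}\delta_\mu\}.$$

**Theorem 1** (Filter error in each band). Let $g\in L^2(\mathcal M)$ and let $\mu$ be dyadic.

(i) Every $h\in\mathcal H_\beta$ satisfies $\|\Delta(h)\Pi_\mu g\|_{\mathcal K}\le C(\log n)^2\,\omega(\mu)\|\Pi_\mu g\|$.

(ii) If $C\le\mu\le c/\epsilon$, then $\sup_{h\in\mathcal H_\beta}\|\Delta(h)g\|_{\mathcal K}\ge c\,(\delta_\mu/\delta_\mu')^2\,\omega(\mu)\|\Pi_\mu g\|$.

*Proof.* See Appendix E.

Part (ii) concerns the whole signal, so other bands cannot cancel the error. For $s>0$, put
$$R_s=\epsilon^{\min\{1,\,s/(4-2\beta)\}}+m^{-\min\{1,\,s/(2-2\beta)\}},\tag{4}$$
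where the second minimum is $1$ if $\beta=1$. Treating the two terms of $\delta_\mu$ separately gives
$$\sup_{\mu\ge1}\mu^{-s/2}\omega(\mu)\asymp R_s.\tag{5}$$
Since $\omega(1/\epsilon)=1$, the supremum is attained in $[1,1/\epsilon]$.

Now sum (i) over $\mu\le1/\epsilon$, and use $\|\Delta(h)\|\le2$ on the remaining tail. For every $h\in\mathcal H_\beta$ this gives
$$\|\Delta(h)g\|_{\mathcal K}\le C(\log n)^3R_s\,[g]_s,\qquad[g]_s:=\max_{\mu\le2/\epsilon}\mu^{s/2}T_\mu(g).\tag{6}$$

### B. Networks of Fixed Depth

By (6), the rate is governed by the spectral tails of the hidden features.

**Lemma 1.** If $\sigma$ is the ReLU or the modulus, then for all $g\in L^2(\mathcal M)$ and dyadic $\mu$,
$$T_\mu(\sigma(g))\le T_\mu(g)+C\mu^{-3/4}\sum_{\nu<\mu}\nu^{3/4}\|\Pi_\nu g\|.$$

*Proof.* See Appendix F.

**Theorem 2** (Sharp rate at fixed depth). Fix $L\ge2$, $F\ge1$, $\sigma$ and a smooth input $f$, and let the constants depend on them.

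(i) If $\sigma$ is smooth, for instance the identity, then $\mathrm{Err}\le C(\log n)^3(\epsilon+1/m)$.

(ii) If $\sigma$ is the ReLU or the modulus, then $\mathrm{Err}\le C(\log n)^{L+2}R_{3/2}$.

(iii) In case (ii), suppose that $f$ vanishes at some point where $\nabla f\ne0$. Then
$$\mathrm{Err}\ge c\,(\log n)^{-2}R_{3/2}.$$
If also $m\sqrt\epsilon\ge\log n$, then $\mathrm{Err}\ge c\,\epsilon^{3/(8-4\beta)}$, with no logarithmic loss.

*Proof.* See Appendices G and H.

The first ReLU lowers the exponent, and any fixed number of further layers leaves it unchanged.

**Remark 1.** A final nonlinearity cannot increase the error. A final ReLU also preserves (iii). Indeed $|a-b|=|a_+-b_+|+|(-a)_+-(-b)_+|$, so one of the last-layer filters $\pm h$ retains half of the error.

**Remark 2.** The proof of (iii) uses identity filters followed by one smooth, compactly supported response. As a function of $e^{-\lambda}$, this response can be approximated in $C^1[0,1]$ by polynomials. Hence (iii) also holds for the filters $\sum_kh_ke^{-k\mathbf L}$ implemented in [1], if the number of taps is unrestricted.

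**Remark 3.** The slow network need not change with $n$. Fix an admissible sequence $\epsilon_n$. The class $\mathcal H_\beta$ is the unit ball of a Banach space. By the proof of (iii), the linear maps $h\mapsto(\log n)^3R_{3/2}^{-1}\Delta(h)\sigma(f)$ on that space have unbounded norms. The uniform boundedness principle gives a single $h\in\mathcal H_\beta$ whose error exceeds $R_{3/2}/(\log n)^3$ for infinitely many $n$.

### C. Deep Networks

The bound in [1] depends on the architecture through $LF^{L-1}$. The next theorem gives the best rate compatible with that dependence.

**Theorem 3** (Sharp rate uniformly in depth).

(i) For every $L$, $F$, $\sigma$ and $f\in H^1$,
$$\mathrm{Err}\le C\,LF^{L-1}(\log n)^3R_1\|f\|_{H^1},$$
where $C$ depends only on $\mathcal M$ and $A$.

(ii) Let $\sigma$ be the modulus, $F=1$ and $A\ge4/\min\{1,\lambda_1\}$. There is a smooth input, depending only on $\mathcal M$, for which $\mathrm{Err}\ge c\,(\log n)^{-2}R_1$ whenever $L\ge\log_2(1/\epsilon)$.

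*Proof.* See Appendices G and H.

Balancing the two terms in (4) gives the optimal sample rates.

**Corollary 1.** Up to logarithms, the smallest value of $\mathrm{Err}$ over admissible $\epsilon$ is $n^{-\gamma}$, where
$$\gamma=\frac{s}{(2-\beta)d+\max\{s,\,2-2\beta\}}.$$
Here $s=3/2$ in the setting of Theorem 2(iii), and $s=1$ in that of Theorem 3(ii) with $L=\lceil\log_2n\rceil$. For Lipschitz filters these rates are $n^{-3/(4d+4)}$ and $n^{-1/(2d+2)}$.

### D. Consequences for Transferability

Extend the sample to $n'\ge n$ points and build a second graph with parameter $\epsilon'$. Let $\mathrm{Tr}$ be the supremum over $\mathbf H$ of the $\mathcal K$-distance between the two GNN outputs on the $n$ common nodes.

**Corollary 2.** In the setting of Theorem 2(iii), let $\epsilon=n^{-a}$ and $\epsilon'=(n')^{-a}$, with $0<a<2/d$ and $n'\ge n^2$. Then $\mathrm{Tr}=(1+o(1))\,\mathrm{Err}(n,\epsilon)$.

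*Proof.* By exchangeability, the larger GNN has the same mean square error on the common nodes as on all its nodes. Thus $|\mathrm{Tr}-\mathrm{Err}(n,\epsilon)|\le\mathrm{Err}(n',\epsilon')$. By Theorem 2, the right side is smaller than $\mathrm{Err}(n,\epsilon)$ by a power of $n$. ∎

## V. Discussions

**Convergence rate vs. frequency resolution.** At the choice $\epsilon=n^{-1/(d+4)}$ of [1], the ReLU rate is $\epsilon^{3/(8-4\beta)}$. The rate $\sqrt\epsilon$ is therefore compatible with resolving frequencies $\sqrt\lambda$ apart, and with no smaller power of $\lambda$. A bound of the form $LF^{L-1}\sqrt\epsilon$ for all nonlinearities requires $\beta=1$. This does not contradict [1], since our extremal filters oscillate where an FDT filter with a fixed finite partition is nearly flat.

**Linear vs. nonlinear networks.** On smooth inputs, linear networks satisfy the same bound for every $\beta$, and so do networks of fixed depth with smooth activations. The dependence of the exponent on $\beta$ comes from the kink. Frequency mixing can still improve discrimination [7], but it has a cost in approximation, which Theorem 2 measures.

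**Shallow vs. deep networks.** Take $\beta=0$ and $\epsilon=n^{-a}$ with $0<a<2/d$. Passing from depth two to depth $\log_2(1/\epsilon)$ multiplies the worst-case error of single-feature modulus networks by a power of $n$. This factor is exponential in the depth, although every layer is nonexpansive.

**Gaussian vs. compactly supported kernels.** Both kernels have the same exponents. We have not optimized the logarithms, so our bounds do not compare them at polylogarithmic degree.

## VI. Conclusions

We found the worst-case mean square convergence rates of geometric GNNs, up to logarithms, for filter classes ranging from Lipschitz to integral Lipschitz. The FDT condition can be removed, but ReLU and modulus networks then pay a price in the exponent that depends on the frequency resolution of their filters. The exact logarithmic factors, nonuniform sampling, and filters trained on the same sample are not treated here.

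## Appendix

Throughout, $r=\sqrt\epsilon$, $\theta=\sqrt{(\log n)/m}$, $V=V_{1/\epsilon}$, and $\rho$ is geodesic distance. We write
$$\mathcal E(u)=\langle u,\mathbf Lu\rangle_n,\qquad\mathcal L^\epsilon\psi(x)=\int k(x,y)(\psi(x)-\psi(y))\,dy,$$
$$\Gamma_x(\psi)=\int k(x,y)(\psi(x)-\psi(y))^2dy.$$
Then $\int\Gamma_x(\psi)dx=2\langle\psi,\mathcal L^\epsilon\psi\rangle$. Both kernels satisfy $k\le Cr^{-d-2}e^{-c\rho^2/r^2}$ everywhere, and $k\ge cr^{-d-2}$ when $\rho\le r$.

### A. Local Estimates and Bias

For a tensor field $Z$ and $0<t\le1$, the scaled Sobolev inequality reads
$$|Z(x)|^2\le C\sum_{a=0}^dt^{2a-d}\int_{B(x,t)}|\nabla^aZ|^2.$$
Apply it on $V_\mu$ with $t=\mu^{-1/2}$, and use elliptic regularity. This gives
$$\sum_{1+\lambda_j\le\mu}\big(\phi_j(x)^2+\mu^{-1}|\nabla\phi_j(x)|^2\big)\le C\mu^{d/2}.\tag{7}$$
In particular $\dim V\le Cr^{-d}\le n$. Define the local Hilbert norm
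$$N_x(Z)^2=\sum_{a=0}^dr^{2a-d}\int e^{-\rho(x,y)/r}|\nabla^aZ(y)|^2dy.$$
Call a probability measure $\pi$ *regular* if every ball of radius $r$ has mass at most $Cr^d$. The volume measure is regular. The Sobolev inequality and Fubini's theorem give, for regular $\pi$,
$$|Z(y)|\le Ce^{\rho(x,y)/2r}N_x(Z),\qquad\int N_x(Z)^2d\pi(x)\le C\sum_{a=0}^dr^{2a}\|\nabla^aZ\|^2.\tag{8}$$
If $Z=\nabla^j\psi$ with $\psi\in V$, the last sum is at most $C\|\psi\|_{H^j}^2$. For $j=1$ it is at most $C\|\nabla\psi\|^2$, as one sees by subtracting the mean of $\psi$.

**Lemma 2.** For $\psi\in V$ and regular $\pi$,
$$\|(\mathcal L^\epsilon-\mathcal L)\psi\|_{L^2(\pi)}\le C\epsilon\|\psi\|_{H^4}.\tag{9}$$
For $\mu$ and $\psi$ as in Proposition 2,
$$c\,\epsilon\mu^2\|\psi\|^2\le\langle\psi,(\mathcal L-\mathcal L^\epsilon)\psi\rangle\le\tfrac12\|\nabla\psi\|^2.\tag{10}$$

*Proof.* By (8), points $y$ outside a fixed small ball around $x$ contribute at most $C\epsilon N_x(\nabla\psi)$ to $\mathcal L^\epsilon\psi(x)$. Inside the ball write $y=\exp_xv$. Then $|x-y|^2=|v|^2+q_4(v)+O(|v|^5)$, and the volume density is $1+q_2(v)+O(|v|^3)$. Here $q_i$ is a homogeneous polynomial of degree $i$.

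Hence $k\,dy=(k_0+k_1)\,dv$, where $k_0=\epsilon^{-1-d/2}\kappa(|v|^2/\epsilon)$ and
$$\int|k_1(v)|\,|v|^2e^{|v|/r}dv\le C\epsilon,\qquad\int|k_1(v)-k_1(-v)|\,|v|\,dv\le C\epsilon.$$
For the Gaussian these bounds follow from the mean value theorem. For the indicator, the support has radius $r-r^3q_4(e)/2+O(r^4)$ in the unit direction $e$. It therefore differs from a ball by a layer of thickness $O(r^3)$, and from its reflection by one of thickness $O(r^4)$. This gives the same bounds.

By a first-order Taylor expansion, $k_1$ contributes at most $C\epsilon(N_x(\nabla\psi)+N_x(\nabla^2\psi))$.

Against $k_0$, expand $\psi$ to fourth order along geodesics. Odd terms vanish, and restricting to the ball changes the moments of $k_0$ by exponentially small amounts. The quadratic term gives $\mathcal L\psi$. The quartic term gives $-b\epsilon\mathcal L^2\psi$, with $b=\frac1{24}\int\kappa(|v|^2)v_1^4dv>0$, up to $\epsilon$ times curvature terms in $\nabla\psi$ and $\nabla^2\psi$. Altogether,
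$$|\mathcal L^\epsilon\psi-\mathcal L\psi+b\epsilon\mathcal L^2\psi|(x)\le C\epsilon\sum_{j=1}^2N_x(\nabla^j\psi)+C\epsilon r\sum_{j=1}^5N_x(\nabla^j\psi).$$
Integrating with (8) proves (9). For $\psi$ as in Proposition 2, it also gives
$$\langle\psi,(\mathcal L-\mathcal L^\epsilon)\psi\rangle=b\epsilon\|\mathcal L\psi\|^2+O\big(\epsilon\mu+\epsilon r\mu^{5/2}\big)\|\psi\|^2.$$
This implies (10) when $\mu$ is large and $\epsilon\mu$ is small. ∎

### B. Concentration

Define the residual $\xi_\psi=\mathbf L\mathbf P\psi-\mathbf P\mathcal L\psi$.

**Lemma 3.** On an event $\Omega$ of probability at least $1-n^{-10}$, the following hold.

(a) $\|\mathbf L\|\le C/\epsilon$, and $\|\mathbf P\psi\|_n\le C\|\psi\|$ for all $\psi\in V$.

(b) For every $u\in\mathbb R^n$ there is $U\in V$ with $\|U\|\le C\|u\|_n$ and $\|\nabla U\|+r^{-1}\|u-\mathbf PU\|_n\le C\mathcal E(u)^{1/2}$.

(c) For all $u\in\mathbb R^n$ and $\psi\in V$,
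$$|\langle u,\xi_\psi\rangle_n|\le C\theta\,\mathcal E(u)^{1/2}\|\psi\|_{H^1}+C\|u\|_n\big(\theta\|\psi\|_{H^2}+\epsilon\|\psi\|_{H^4}\big).\tag{11}$$

*Proof.* Apply Chernoff's inequality on a net. With probability at least $1-n^{-11}$, every ball of radius $r/4$ then contains between $cm$ and $Cm$ sample points. The empirical measure is thus regular, and (a) follows from the kernel bound and (8).

For (b), take a maximal $r/8$-separated set and let $B_a$ be the balls of radius $r/4$ about its points. Choose a subordinate partition of unity $\eta_a$ with $|\nabla^j\eta_a|\le C_jr^{-j}$. Let $\bar u_a$ be the mean of $u$ over the samples in $B_a$, and put $U_0=\sum_a\bar u_a\eta_a$.

Points in intersecting balls are within distance $r$. Jensen's inequality and the lower bound on $k$ therefore give
$$r^d\sum_{B_a\cap B_{a'}\ne\emptyset}(\bar u_a-\bar u_{a'})^2+\frac1n\sum_a\sum_{x_i\in B_a}(u_i-\bar u_a)^2\le Cr^2\mathcal E(u).$$
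Consequently $\|u-\mathbf PU_0\|_n\le Cr\mathcal E(u)^{1/2}$, and $\|\nabla^jU_0\|\le C_jr^{1-j}\mathcal E(u)^{1/2}$ for $j\ge1$. Also $\|U_0\|\le C\|u\|_n$.

Let $U$ be the projection of $U_0$ onto $V$. Then $\|U_0-U\|_{H^j}\le Cr^{1-j}\mathcal E(u)^{1/2}$ for $0\le j\le d$. By (8), $\|\mathbf P(U_0-U)\|_n\le Cr\mathcal E(u)^{1/2}$. This proves (b).

For (c), we first show that, uniformly over $U,\psi\in V$,
$$\begin{aligned}|\langle\mathbf PU,\mathbf P\psi\rangle_n-\langle U,\psi\rangle|&\le C\theta\|U\|\|\psi\|,\\ \|\mathbf L\mathbf P\psi-\mathbf P\mathcal L^\epsilon\psi\|_n&\le C\theta r^{-1}\|\nabla\psi\|,\\ |\langle\mathbf PU,\mathbf L\mathbf P\psi\rangle_n-\langle U,\mathcal L^\epsilon\psi\rangle|&\le C\theta\|\nabla U\|\|\nabla\psi\|.\end{aligned}\tag{12}$$

We use the matrix Bernstein inequality [19] in the following form. Let $Y$ be a random matrix with dimensions at most $n$ and $\|Y\|\le Br^{-d}$. Suppose that $\mathbb E\|Y\|\le B$, or that $Y\succeq0$ and $\|\mathbb EY\|\le B$. In either case its variance parameter is at most $B^2r^{-d}$. The mean of $n$ or $n-1$ independent copies is then within $CB\theta$ of $\mathbb EY$, except with probability $n^{-12}$.

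For the first line, apply this with $B=C$ to the quadratic form $\psi\mapsto\psi(x_i)^2$ on $V$, using (7).

Next condition on $x_i=x$, and give $V$ modulo constants the norm $N_x(\nabla\psi)$. By (8), $|\psi(x)-\psi(y)|\le C\rho e^{\rho/2r}N_x(\nabla\psi)$. Bernstein's inequality therefore applies to two objects:

- the functional $k(x,x_j)(\psi(x)-\psi(x_j))$, with $B=C/r$;
- the form $k(x,x_j)(\psi(x)-\psi(x_j))^2$, with $B=C$.

The missing index $j=i$ costs at most $B/n$. Take a union bound over $i$ and average using (8). This yields the second line of (12), together with
$$\Big|2\mathcal E(\mathbf P\psi)-\frac1n\sum_i\Gamma_{x_i}(\psi)\Big|\le C\theta\|\nabla\psi\|^2.$$
Moreover $\Gamma_x(\psi)\le CN_x(\nabla\psi)^2\le Cr^{-d}\|\nabla\psi\|^2$ and $\int\Gamma_x(\psi)dx\le C\|\nabla\psi\|^2$. One more application, to the forms $\Gamma_{x_i}$, followed by polarization, gives the third line. Let $\Omega$ be the intersection of all these events.

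Now take $U$ from (b). By (9) and (12),
$$\|\xi_\psi\|_n\le C\theta r^{-1}\|\nabla\psi\|+C\epsilon\|\psi\|_{H^4}.$$
Since $\|u-\mathbf PU\|_n\le C\min\{r\mathcal E(u)^{1/2},\|u\|_n\}$, the term $\langle u-\mathbf PU,\xi_\psi\rangle_n$ obeys the bound in (11). By the first and third lines of (12),
$$\big|\langle\mathbf PU,\xi_\psi\rangle_n-\langle U,(\mathcal L^\epsilon-\mathcal L)\psi\rangle\big|\le C\theta\big(\|\nabla U\|\|\nabla\psi\|+\|U\|\|\mathcal L\psi\|\big).$$
Now (9) and (b) finish the proof. ∎

### C. Proof of Proposition 1

Put $g=\mathcal S\psi$. Then
$$\mu\mathbf P\psi=(\mathbf L+\mu)\mathbf Pg-\xi_g,\qquad W\psi=-\chi,\quad\text{where }\chi=(\mathbf L+\mu)^{-1}\xi_g.\tag{13}$$
Since $\|g\|\le\|\psi\|$, it suffices to prove $\|\chi\|_{\mathcal K}\le C(\epsilon\mu+\theta^2)$ for $g\in V_{4\mu}$ with $\|g\|=1$. By (7), $\|\chi\|_n\le\|\psi\|_\infty+\|g\|_\infty\le C\sqrt n$. The complement of $\Omega$ is therefore negligible.

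*Step 1: energy.* On $\Omega$, apply (11) to the identity $\mathcal E(\chi)+\mu\|\chi\|_n^2=\langle\chi,\xi_g\rangle_n$. This gives
$$\mathcal E(\chi)^{1/2}\le C\sqrt\mu\,(\theta+\epsilon\mu).\tag{14}$$

*Step 2: duality.* Take $U$ from Lemma 3(b) for $u=\chi$. Let $G$ be its projection onto $V_{a/\epsilon}$, where $a$ is a small constant. Then
$$\|G\|\le C\|\chi\|_n,\qquad\|\chi-\mathbf PG\|_n\le Ca^{-1/2}r\,\mathcal E(\chi)^{1/2}.$$
Put $v=(\mathcal L+\mu)^{-1}G$. Its $H^1$, $H^2$ and $H^4$ norms are at most $\|G\|$ times $\mu^{-1/2}$, $1$ and $a/\epsilon$, respectively. Furthermore,
$$\langle\chi,\mathbf PG\rangle_n=\langle\xi_g,\mathbf Pv\rangle_n-\langle\chi,\xi_v\rangle_n.$$
The first term is at most $Q\|G\|$, where
$$Q^2=\sum_{\phi_j\in V}\frac{\langle\xi_g,\mathbf P\phi_j\rangle_n^2}{(\lambda_j+\mu)^2}.$$
Bound the second term by (11), and write $\|\chi\|_n^2=\langle\chi,\chi-\mathbf PG\rangle_n+\langle\chi,\mathbf PG\rangle_n$. We obtain
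$$\|\chi\|_n\le C\big(a^{-1/2}r+\theta\mu^{-1/2}\big)\mathcal E(\chi)^{1/2}+CQ+C(\theta+a)\|\chi\|_n.$$
For $a$ small and $C_0$ large, the last term is absorbed. By (14) and $\epsilon\mu\le1$,
$$\|\chi\|_n\le C(\epsilon\mu+\theta^2)+CQ\quad\text{on }\Omega.\tag{15}$$

*Step 3: the second moment of $Q$.* Let $H_j(x,y)=k(x,y)(g(x)-g(y))(\phi_j(x)-\phi_j(y))$. Then
$$\langle\xi_g,\mathbf P\phi_j\rangle_n=\frac1{2n^2}\sum_{i\ne l}H_j(x_i,x_l)-\frac1n\sum_i(\phi_j\mathcal Lg)(x_i).$$
Its mean is $\langle\phi_j,(\frac{n-1}n\mathcal L^\epsilon-\mathcal L)g\rangle$. By Bessel's inequality and (9), the squared means contribute at most $C(\epsilon\mu+1/n)^2$ to $\mathbb EQ^2$. By the variance formula for U-statistics, its variance is at most
$$\frac Cn\int\Big(\int H_j\,dy\Big)^2dx+\frac C{n^2}\iint H_j^2+\frac Cn\int\phi_j^2(\mathcal Lg)^2.\tag{16}$$

Since $d\ge2$, (7) gives
$$\Sigma:=\sup_x\sum_{\phi_j\in V}\frac{|\nabla\phi_j(x)|^2+\mu\phi_j(x)^2}{(\lambda_j+\mu)^2}\le C\sum_{\nu\le1/\epsilon}\nu^{d/2-1}\le C\epsilon^{1-d/2}\log n.$$
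Integrating along a geodesic shows that the vector $(H_j/(\lambda_j+\mu))_j$ has length at most $\sqrt\Sigma\,k\rho\,|g(x)-g(y)|$. We also have
$$\int k\rho^2dy\le C,\qquad k\rho^2\le Cr^{-d},\qquad\int\Gamma_x(g)dx\le C\mu.$$
By the Minkowski and Cauchy-Schwarz inequalities, the sum of (16) with weights $(\lambda_j+\mu)^{-2}$ is at most
$$C\Sigma\mu\big(n^{-1}+r^{-d}n^{-2}\big)\le C\epsilon\mu\theta^2.$$
Hence $(\mathbb EQ^2)^{1/2}\le C(\epsilon\mu+\theta^2)$, and (15) completes the proof. ∎

### D. Proof of Proposition 2

Again put $g=\mathcal S\psi$. Since $\|g\|\ge\|\psi\|/5$, we may normalize $\|g\|=1$. By (13),
$$\mu\langle\mathbf P\psi,W\psi\rangle_{\mathcal K}=-\langle\mathbf Pg,\xi_g\rangle_{\mathcal K}+\langle\xi_g,(\mathbf L+\mu)^{-1}\xi_g\rangle_{\mathcal K}.\tag{17}$$
The first term equals $\langle g,(\mathcal L-\frac{n-1}n\mathcal L^\epsilon)g\rangle$, which is at least $c\epsilon\mu^2$ by (10).

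For the second term, take the conditional variance of $[\xi_g]_1$ given $x_1$. This gives
$$\|\xi_g\|_{\mathcal K}^2\ge\frac{n-1}{n^2}\Big(\iint k^2(g(x)-g(y))^2-\|\mathcal L^\epsilon g\|^2\Big).$$
The function $k^2$ is a constant times $\epsilon^{-1-d/2}$ times a kernel of the form (1). That kernel has parameter $\epsilon/2$ in the dense case and $\epsilon$ in the sparse case. By (10), the double integral is at least $c\epsilon^{-1-d/2}\mu$. By (9), $\|\mathcal L^\epsilon g\|^2\le C\mu^2$. Therefore $\|\xi_g\|_{\mathcal K}^2\ge c\mu/(m\epsilon)$.

By (7), we always have $\|\xi_g\|_n^2\le Cr^{-3d-4}\le Cn^5$. The lower bound thus survives restriction to $\Omega$. On $\Omega$ we have $(\mathbf L+\mu)^{-1}\succeq c\epsilon I$, so the second term of (17) is at least $c\mu/m$. Dividing by $\mu$ proves the claim. ∎

The operator $\mathbf P^*W=\mathbf P^*\mathbf S\mathbf P-\mathcal S$ is real and symmetric. Both propositions therefore extend to complex $\psi$.

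### E. Proof of Theorem 1

Fix a smooth $\varphi_0$ with $\mathbb 1_{[1,2]}\le\varphi_0\le\mathbb 1_{[1/2,4]}$, and put $\varphi(\lambda)=\varphi_0((1+\lambda)/\mu)$. For any bounded response $h$,
$$\Delta(h)\varphi(\mathcal L)=\Delta(h\varphi)-h(\mathbf L)\Delta(\varphi).\tag{18}$$
Let $w=C\delta_\mu'$ be the bound in Proposition 1.

*Part (i).* If $4\mu>1/\epsilon$, the bound $\|\Delta(h)\|\le2$ suffices. Otherwise we use the operator Bernstein inequality [16]. It states that, if $p$ is bounded on $\mathbb R$ with Fourier transform supported in $[-\tau,\tau]$, then
$$\|p(S_1)X-Xp(S_2)\|\le C\tau\|p\|_\infty\|S_1X-XS_2\|$$
for bounded self-adjoint $S_1,S_2$ and bounded $X$. We apply it to $\mathbf S$ and to the restrictions of $\mathcal S$ and $\mathbf P$ to $V_{4\mu}$.

Let $q$ be $\ell$-Lipschitz, with $|q|\le1$ and $\ell\ge1$. We claim that
$$\|q(\mathbf S)\mathbf P-\mathbf Pq(\mathcal S)\|_{V_{4\mu}\to\mathcal K}\le C\ell w\log n.\tag{19}$$
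We may assume $\ell w<1$. Convolving $q$ with a rescaled bandlimited Schwartz function gives $q_\tau$ with spectrum in $[-\tau,\tau]$ and $\|q-q_\tau\|_\infty\le C\ell/\tau$.

Decompose $q$ into $q_\ell$, the differences $q_{2\tau}-q_\tau$ for $\tau=\ell,2\ell,\dots$ up to $1/w$, and a remainder of supremum norm $O(\ell w)$. Each piece contributes at most $C\ell w$. Since $w\ge1/n$, there are $O(\log n)$ pieces. This proves (19).

In the variable $z=\mu/(\lambda+\mu)$, the function $\varphi$ is $C$-Lipschitz and $h\varphi$ is $C\mu^{1-\beta}$-Lipschitz. Extend both by constants outside $[0,1]$ and apply (19). Since $\varphi(\mathcal L)\Pi_\mu=\Pi_\mu$, identity (18) gives $\|\Delta(h)\Pi_\mu\|\le C\mu^{1-\beta}\delta_\mu(\log n)^2$. Together with $\|\Delta(h)\|\le2$, this proves (i).

*Part (ii).* Let $h_t(\lambda)=\exp(it\mu/(\lambda+\mu))$. Duhamel's formula reads
$$\Delta(h_t)=e^{it\mathbf S}\mathbf P-\mathbf Pe^{it\mathcal S}=i\int_0^te^{i(t-\tau)\mathbf S}\,W\,e^{i\tau\mathcal S}d\tau.$$
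In particular $\|\Delta(h_t)\|\le|t|w$ on $V_{4\mu}$.

Put $\psi=\varphi(\mathcal L)g$ and $\psi_\tau=e^{i\tau\mathcal S}\psi$. Each $\psi_\tau$ has norm $\|\psi\|$ and satisfies the hypothesis of Proposition 2. Apply Duhamel's formula to $\psi$, pair with $\mathbf P\psi_t$, and use
$$e^{-i(t-\tau)\mathbf S}\mathbf P\psi_t=\mathbf P\psi_\tau+\Delta(h_{\tau-t})\psi_t.$$
For $t>0$ this yields
$$\|\Delta(h_t)\psi\|_{\mathcal K}\|\psi\|\ge\int_0^t\langle\mathbf P\psi_\tau,W\psi_\tau\rangle_{\mathcal K}\,d\tau-\frac{t^2w^2}2\|\psi\|^2\ge\Big(ct\delta_\mu-\frac{t^2w^2}2\Big)\|\psi\|^2.$$
Choose $t=\min\{\mu^{1-\beta},c\delta_\mu/w^2\}$. Since $\|\psi\|\ge\|\Pi_\mu g\|$, we obtain
$$\|\Delta(h_t)\psi\|_{\mathcal K}\ge c\,(\delta_\mu/\delta_\mu')^2\omega(\mu)\|\Pi_\mu g\|.$$

Finally, $|h_t'|\le t/\mu\le\mu^{-\beta}$. Hence $\varphi$ and the real and imaginary parts of $h_t\varphi$ all lie in $C\mathcal H_\beta$. By (18), $\|\Delta(h_t)\psi\|_{\mathcal K}\le C\sup_{h\in\mathcal H_\beta}\|\Delta(h)g\|_{\mathcal K}$. This proves (ii). ∎

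### F. Proof of Lemma 1

Write $D_v^2u(y)=u(y+v)-2u(y)+u(y-v)$.

*Step 1: one dimension.* Let $\mathrm{Var}_2(u)^2$ be the supremum of $\sum_i|u(b_i)-u(a_i)|^2$ over families of disjoint intervals $[a_i,b_i]$. Then $\mathrm{Var}_2$ is a seminorm. The inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$ gives
$$\mathrm{Var}_2(u)^2\le4\int|uu'|.\tag{20}$$

Let $u\in C_c^\infty(\mathbb R)$ and $t>0$. Put $I_j=[jt,(j+1)t]$ and $I_j^*=[(j-1)t,(j+2)t]$. If $u$ has no zero in $I_j^*$, then $\big|D_t^2|u|\big|=|D_t^2u|$ on $I_j$. Otherwise call $j$ *marked*. In that case $\big|D_t^2|u|\big|\le12t\max_{I_j^*}|u'|$ on $I_j$.

List the marked indices in one residue class modulo $4$ as $\cdots<j_i<j_{i+1}<\cdots$. The list is infinite in both directions, since $u$ has compact support. The convex hull of $I_{j_i}^*\cup I_{j_{i+1}}^*$ contains two zeros of $u$, and hence a zero of $u'$. So $\max_{I_{j_i}^*}|u'|$ is at most the oscillation of $u'$ on this hull. Hulls whose indices $i$ have the same parity are disjoint. Summing over marked intervals gives
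$$\big\|D_t^2|u|\big\|\le\|D_t^2u\|+Ct^{3/2}\,\mathrm{Var}_2(u').\tag{21}$$

*Step 2: the manifold.* Put $G=\sum_{\nu<\mu}\Pi_\nu g$ and $B=\sum_{\nu<\mu}\nu^{3/4}\|\Pi_\nu g\|$. We have $\|\sigma(g)-\sigma(G)\|\le T_\mu(g)$, $G_+=(G+|G|)/2$ and $T_\mu(G)=0$. It therefore suffices to show that $T_\mu(|G|)\le CB\mu^{-3/4}$.

Take a finite smooth partition of unity subordinate to charts. For each of its members $\eta\ge0$, write $\eta|G|=|u|$, where $u=\sum_{\nu<\mu}u_\nu$ and $u_\nu=\eta\Pi_\nu g$. In the chart,
$$\|\nabla u_\nu\|^{1/2}\|\nabla^2u_\nu\|^{1/2}\le C\nu^{3/4}\|\Pi_\nu g\|,$$
$$\|D_v^2u_\nu\|\le C\min\{|v|\|\nabla u_\nu\|,\ |v|^2\|\nabla^2u_\nu\|\}.$$
Apply (21) on every line parallel to $v$. On each line, bound $\mathrm{Var}_2(u')$ by $\sum_\nu\mathrm{Var}_2(u_\nu')$ and use (20). Integrating over the lines with the Minkowski and Cauchy-Schwarz inequalities gives $\big\|D_v^2|u|\big\|\le CB|v|^{3/2}$.

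Let $\tilde u$ be the convolution of $|u|$ with an even mollifier at scale $t=c\mu^{-1/2}$. The second derivatives of the mollifier are even and have integral zero. Both $|u|-\tilde u$ and $\nabla^2\tilde u$ are thus integrals of second differences of $|u|$. It follows that
$$\big\||u|-\tilde u\big\|\le CBt^{3/2},\qquad\|\tilde u\|_{H^2}\le CBt^{-1/2}.$$
Hence $T_\mu(|u|)\le CB(t^{3/2}+\mu^{-1}t^{-1/2})\le CB\mu^{-3/4}$. Summing over the partition proves the lemma. ∎

### G. Upper Bounds in Theorems 2 and 3

Let $e_l$ be the largest $\mathcal K$-error among the filter-bank outputs of layer $l$. Sampling commutes with $\sigma$, and both $\sigma$ and the filters are nonexpansive. By (6), with $D=C(\log n)^3R_s$,
$$e_1\le D[f]_s,\qquad e_l\le F\Big(e_{l-1}+D\max_q[f_{l-1}^q]_s\Big).\tag{22}$$
Filters increase neither spectral tails nor Sobolev norms, and $[g]_s\le\|g\|_{H^s}$.

For Theorem 2(i), a smooth $\sigma$ maps bounded subsets of $H^{d+4}$ to bounded subsets. Apply (22) with $s=4$, noting that $R_4=\epsilon+1/m$.

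For Theorem 2(ii), Lemma 1 gives $[\sigma(g)]_{3/2}\le C(\log n)[g]_{3/2}$. There are $L-1$ nonlinearities, so (22) with $s=3/2$ gives the claim.

For Theorem 3(i), the chain rule gives $\|\sigma(g)\|_{H^1}\le\|g\|_{H^1}$. Thus $\|f_l^q\|_{H^1}\le F^{l-1}\|f\|_{H^1}$ for $l\ge1$. With $s=1$, (22) gives $e_L\le LF^{L-1}D\|f\|_{H^1}$. ∎

### H. Lower Bounds in Theorems 2 and 3

*Step 1: locating a band with enough energy.* Fix a coordinate cube $K$ compactly contained in a chart, and let $s\in\{1,3/2\}$. Suppose that, for some small $t$,
$$T_\nu(g)\le C\nu^{-s/2}\ \text{ for all }\nu,\qquad\|D_{te_1}^2g\|_{L^2(K)}\ge ct^s.\tag{23}$$
Decomposing $g$ into bands gives
$$ct^s\le C\sum_\nu\min\{1,t^2\nu\}\|\Pi_\nu g\|.$$
The terms with $t^2\nu\notin[1/J,J]$ sum to at most $CJ^{-1/4}t^s$. Choose a large constant $J$. Only boundedly many terms remain, so some dyadic $\mu\asymp t^{-2}$ satisfies $\|\Pi_\mu g\|\ge c\mu^{-s/2}$.

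The function $\mu^{-s/2}\omega(\mu)$ changes by a bounded factor when $\mu$ does. We can therefore choose $t=2^{-k}$ so that every such $\mu$ lies in $[C,c/\epsilon]$ and attains (5) up to a constant. Since $\delta_\mu'\le\delta_\mu\log n$, Theorem 1(ii) gives, for any $g$ satisfying (23) at this $t$,
$$\sup_{h\in\mathcal H_\beta}\|\Delta(h)g\|_{\mathcal K}\ge c\,(\log n)^{-2}R_s.\tag{24}$$
If $m\sqrt\epsilon\ge\log n$, we may instead choose $t$ so that $\mu\asymp\epsilon^{-1/(2-\beta)}$. Then $\delta_\mu'\asymp\delta_\mu$ and $\omega(\mu)\asymp1$, so the lower bound is $c\,\epsilon^{s/(4-2\beta)}$.

*Step 2: Theorem 2(iii).* Let $g=\sigma(f)$. Lemma 1 gives the tail bound in (23) with $s=3/2$. Near the given zero of $f$, take $f$ as the first coordinate. Then $g=\sigma(y_1)$, and its second difference has norm $ct^{3/2}$ for all small $t$. So (23) holds.

Use one active feature, identity filters in the first $L-1$ layers, and $h$ in the last. Since $\sigma\circ\sigma=\sigma$, the network error is exactly $\Delta(h)g$. Step 1 gives both claims.

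*Step 3: Theorem 3(ii).* Take a Morse function $f_*$ with range $[0,1]$. Its distribution has a density $p$. Choose a smooth positive probability density $\tilde p$ on $[0,1]$ with $\|p-\tilde p\|_{L^1}\le1/4$, and put $f=\int_0^{f_*}\tilde p$. For every bounded $S$,
$$\Big|\int_{\mathcal M}S(f)-\int_0^1S\Big|\le\tfrac14\|S\|_\infty.\tag{25}$$

Define $g_0=f$ and $g_{k+1}=|g_k-2^{-k-1}|$. Then $g_k=S_k(f)$, where $S_k$ is a triangle wave of slope $\pm1$, height $2^{-k}$ and mean $2^{-k-1}$. By (25), the mean $\bar g_k$ of $g_k$ is at least $2^{-k-2}$. Thus $\tau_k=2^{-k-1}/\bar g_k$ lies in $(0,2]$.

Consider the response that rises linearly from $1-\tau_k$ at $0$ to $1$ at $\min\{1,\lambda_1\}$, and equals $1$ afterwards. It belongs to $\mathcal H_\beta$ by the assumption on $A$, and it maps $g_k$ to $g_k-2^{-k-1}$. So $k$ modulus layers produce $g_k$, and further identity layers preserve it.

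Since $\|g_k\|_{H^1}\le\|f\|_{H^1}$, the tail bound in (23) holds with $s=1$. Use $f$ as the first coordinate near a noncritical point, and take $t=2^{-k}$. Then $D_{te_1}^2g_k=2t-4g_k$, whose norm on a fixed cube is at least $ct$. So (24) holds for $g=g_k$ and some $k$ with $4^k\le1/\epsilon$. In particular $k\le L-1$.

Let $u$ be the graph signal entering the last layer of this network. Taking the identity as last filter shows that $\|u-\mathbf Pg_k\|_{\mathcal K}\le\mathrm{Err}$. For any $h\in\mathcal H_\beta$ we then have
$$\|\Delta(h)g_k\|_{\mathcal K}\le\|h(\mathbf L)u-\mathbf Ph(\mathcal L)g_k\|_{\mathcal K}+\|u-\mathbf Pg_k\|_{\mathcal K}\le2\,\mathrm{Err}.$$
Together with (24), this proves the claim. ∎
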